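# Hidden Conservation Laws in Looped Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that learn a conserved network from flow data read every linear relation in the data as a combination of node balances. In a physical network the flows around loops are fixed by the demands, so other, hidden, relations may hold. We determine when they do, for networks in which the head loss along a pipe is proportional to a power $\alpha$ of its flow. For $\alpha=1$, every independent loop adds a hidden law. For every $\alpha\ne1$ and almost all resistances, hidden laws are absent exactly when each loop is joined to the terminals by three disjoint paths. For irrational $\alpha$ and all resistances, every polynomial relation among the flows follows from the node balances and from proportionalities between pairs of flows. As a result, nonlinear networks of any size with a 3-connected conservation graph can be reconstructed in polynomially many operations, even with only three terminals.

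---

Satya Jayadev, Narasimhan and Bhatt [1], following Rajeswaran and Narasimhan [2], reconstruct a network from steady-state edge flows. They compute the left null space of the data matrix, convert it to an f-cutset matrix, and realize a graph. This requires the steady states to span the whole space of conserved flows. In the arborescence networks treated in [1], varying the sink flows achieves this. In a looped water, gas or electrical network, only the terminal flows can be varied, and the resistances then decide the rest. With three terminals the steady states form a two-parameter family, while the space of conserved flows can have any dimension.

Other work on learning physical networks uses nodal potentials, in radial networks [3] or under a linear law [4]. For power-law networks, the behaviour at the terminals has been studied. A two-terminal network is equivalent to one pipe [5], whereas networks with three terminals cannot in general be reduced to bounded size [6] (see also [7]). Nonlinear edge laws have been recovered on known circular planar graphs [8], and nonlinearity is known to help identification in signal-flow networks [9]. To our knowledge, the dimension spanned by the internal flows has not been determined.

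We therefore ask whether the node balances are the only laws obeyed by the steady states of a physical network. The contributions are as follows: (i) for irrational exponents we find all polynomial laws, for every graph and every choice of resistances; (ii) for every exponent we find the rank of the data matrix for almost all resistances, and characterize the networks without hidden laws; (iii) we reconstruct 3-connected nonlinear networks, with their resistances, from uncalibrated meters; (iv) for irrational exponents we show that one internal meter already determines such a network; and (v) we show by an example that neither irrationality in (i) nor genericity in (ii) can be dropped.

## 1. Pipe Networks and Their Conservation Graphs

A *network* is a connected multigraph $G$ without self-loops, with $m$ nodes, a set $P$ of directed edges called *pipes*, and $k\ge2$ nodes called *terminals*. Put $d=k-1$. As in [1], the *conservation graph* $G_c$ has one more node, the environment node $E$. It is joined to each terminal by a *terminal edge*, so $G_c$ has $e=|P|+k$ edges. A *loop* is a cycle of $G$, ignoring directions. Products, quotients and powers of vectors are taken coordinatewise.

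Let $Z\subset\mathbb R^P$ be the space of pipe flows balanced at every non-terminal node. Each extends uniquely to a circulation of $G_c$. Let $B:Z\to\mathbb R^d$ give the injections at the first $d$ terminals, and put $Z_0=\ker B$. Let $W\subset\mathbb R^P$ be the space of head drops, that is, differences along pipes of functions on the nodes. Then
$$Z_0=W^\perp,\qquad \dim Z=e-m,\qquad \dim Z+\dim W=|P|+d. \tag{1}$$
The number of independent loops is $\dim Z_0=e-m-d$.

Fix an exponent $\alpha>0$ and resistances $r\in(0,\infty)^P$, and put $\varphi(t)=\operatorname{sgn}(t)|t|^\alpha$. The *steady state* with injections $b\in\mathbb R^d$ is the solution of
$$x\in Z,\qquad Bx=b,\qquad y:=r\,\varphi(x)\in W. \tag{2}$$
It minimizes the strictly convex function $\sum_f r_f|x_f|^{\alpha+1}$ subject to the first two conditions. Hence it exists, is unique and is continuous in $b$ [10]. Ohm's law has $\alpha=1$, the Hazen–Williams law has $\alpha=1.852$, and the usual gas law has $\alpha=2$.

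A *regime* is a nonempty connected open set of injections on which every edge flow has constant sign, possibly zero. By continuity, every nonempty open set contains a regime. A pipe with zero flow in a regime is *dead*, and the others are *live*. The implicit function theorem, applied to the minimization over the live pipes, shows that $x(b)$ and $y(b)$ are real analytic in a regime.

## 2. Problem Formulation and Approach

A *law* of a regime is a polynomial that vanishes at $x(b)$ for all $b$ in it. A linear law is *hidden* if it does not vanish on $Z$. The simplest laws are the *two-term laws* $x_f=\gamma x_g$ between pipes, among which we include $x_f=0$. Our objective is to find all the hidden laws. A regime can be arbitrarily small, so the results apply to small variations about an operating point.

Two-term laws can be forced by the graph. An *attachment* of $K\subset P$ is a node that meets $K$ and either is a terminal or meets a pipe outside $K$. Every nonempty $K$ has an attachment. If it has only one, it carries no flow. If it has two, uniqueness and homogeneity in (2) show that its flows are always multiples of one fixed steady state of $K$. We call a network *reduced* if every nonempty $K$ has at least two attachments, and at least three when $|K|\ge2$.

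We treat irrational and rational exponents differently. For irrational $\alpha$ we use derivations, following Ax [11]. His theorem explains unexpected algebraic relations by multiplicative relations, which may have any length. The new point is that the orthogonality in (1) reduces the explanation to two-term laws. For rational $\alpha$ we show that (2) generically defines a normal complete intersection.

## 3. Conservation Laws from Flows

### 3.1 Irrational exponents

We use a slightly more general setting. A *system* consists of:

- subspaces $Z,W\subset\mathbb R^I$, and a surjective linear map $B:Z\to\mathbb R^d$ with kernel $W^\perp$;
- an analytic map $x(b)\in Z$ with positive coordinates, on a connected open set, such that $Bx(b)=b$ and $y=rx^\alpha\in W$ for a fixed positive $r$.

A regime gives a system. Take $I$ to be the live pipes, directed along the flow, keep the elements of $Z$ supported on $I$, and restrict $W$ to $I$.

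Two indices $f,g$ are in the same *class* if $x_f/x_g$ is constant. Let $c$ be the number of classes. Let $V\subset Z$ and $Y\subset W$ be the subspaces cut out by the two-term laws of $x$ and of $y$.

**Theorem 1.** *In a system with irrational $\alpha$, the points $(x(b),y(b))$ are Zariski dense in $V\times Y$, and*
$$\dim\operatorname{span}x+\dim\operatorname{span}y=c+d. \tag{3}$$
*In particular, for every network, every $r$ and every regime, the ideal of laws is generated by the node balances and the two-term laws.*

**Proof.** *Step 1: the upper bound.* Consider the square linear system
$$ax\in Z,\qquad ay\in W,\qquad B(ax)=t \tag{4}$$
in the unknown vector $a$. It is nonsingular at every $b$, because $t=0$ gives $\sum_f a_f^2x_fy_f=0$. At a fixed $b$, the spaces $V/x$ and $Y/y$ consist of vectors constant on classes, and by (4) they meet in dimension at most $d$. Thus, for every $\alpha$,
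$$\dim V+\dim Y\le c+d. \tag{5}$$
Let $F=\mathbb C(x_f,y_f:f\in I)$, a field of quotients of analytic functions. By (5), it suffices to show that $F$ has transcendence degree at least $c+d$. This degree is the dimension over $F$ of the space $\mathcal D$ of $\mathbb C$-derivations of $F$.

We extend the scalars of $Z$ and $W$ to $F$, and put
$$\mathcal H=\{a\in F^I: ax\in Z,\ ay\in W\}.$$
With $\partial_i=\partial/\partial b_i$, the vector $a_i=\partial_ix/x$ solves (4) for the $i$th unit vector $t$. By Cramer's rule, $a_i\in F^I$. Hence $\partial_i\in\mathcal D$, and $a_1,\dots,a_d$ is a basis of $\mathcal H$. The all-ones vector $\mathbf 1$ lies in $\mathcal H$.

For $\beta\in\mathbb C\setminus\{0\}$, define an $F$-linear map $\rho_\beta:\mathcal D\to F^I$ by
$$\rho_\beta(D)=Dy/y-\beta\,Dx/x.$$
Every $D\in\mathcal D$ satisfies $Dx\in Z$ and $Dy\in W$. Therefore $D\mapsto Dx/x$ embeds $\ker\rho_\beta$ in $\mathcal H$. For $\beta=\alpha$ this embedding is onto, since $\rho_\alpha(\partial_i)=0$. Writing $N$ for the image of $\rho_\alpha$, we have $\dim\mathcal D=\dim N+d$. We must show that $\dim N\ge c$.

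*Step 2: $N$ has a basis of constant vectors.* For nonzero $u\in F$, we have $[\partial_i,D]u/u=\partial_i(Du/u)-D(\partial_iu/u)$. Hence $\rho_\alpha([\partial_i,D])=\partial_i\rho_\alpha(D)$, and $N$ is stable under each $\partial_i$. Take the reduced echelon basis of $N$. The derivatives of its vectors lie in $N$ and vanish at all pivots, so they are zero. The basis is thus constant, and $N$ is stable under all of $\mathcal D$.

*Step 3: changing the exponent.* We use the following fact [11], [12, Proposition 4]. Suppose that $\gamma_j\in\mathbb C$ are linearly independent over $\mathbb Q$, that $g_j\in F\setminus\{0\}$, and that $\sum_j\gamma_jDg_j/g_j=0$ for all $D\in\mathcal D$. Then every $g_j$ is constant.

Consider the space
$$R=\{(u,v)\in\mathbb C^I\times\mathbb C^I:\ u\cdot(Dx/x)+v\cdot(Dy/y)=0\text{ for all }D\in\mathcal D\}.$$
Write an element of $R$ as $\sum_j\gamma_j(u_j,v_j)$, with integer vectors $u_j,v_j$ and $\mathbb Q$-independent $\gamma_j$. Applying the fact to the monomials $g_j=\prod_f x_f^{u_{jf}}y_f^{v_{jf}}$ gives $(u_j,v_j)\in R$. So $R$ is defined by equations $R_1u+R_2v=0$ with rational matrices $R_1,R_2$.

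The constant vectors that annihilate the image of $\rho_\beta$ form the kernel of $R_2-\beta R_1$. Therefore
$$\operatorname{rank}\rho_\beta\le\operatorname{rank}(R_2-\beta R_1),$$
with equality for $\beta=\alpha$ by Step 2.

Since $\alpha$ is irrational, some $\beta\neq\alpha$ is a root of exactly the same rational polynomials as $\alpha$. Take an algebraic conjugate if $\alpha$ is algebraic, and another transcendental number otherwise. The matrices $R_2-\beta R_1$ and $R_2-\alpha R_1$ have the same vanishing minors. Hence $\operatorname{rank}\rho_\beta\le\operatorname{rank}\rho_\alpha$, and $\ker\rho_\beta$ also maps onto $\mathcal H$.

For each $a\in\mathcal H$ we now have derivations with $(Dx,Dy)=(ax,\alpha ay)$ and with $(Dx,Dy)=(ax,\beta ay)$. An affine combination of them is a derivation $D_a$ with
$$D_ax=ax,\qquad D_ay=ay.$$

*Step 4: $N$ contains all products of elements of $\mathcal H$.* Since $\rho_\alpha(D_a)=(1-\alpha)a$, we have $\mathcal H\subset N$. Applying $D_a$ to $ax\in Z$ and $ay\in W$ shows that $a':=D_aa+a^2$ lies in $\mathcal H$. Suppose that $N$ contains all products of $j$ elements of $\mathcal H$. By Step 2,
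$$a^{j+1}=a^{j-1}a'-\tfrac1jD_a(a^j)\in N.$$
By polarization, $N$ contains all products of $j+1$ elements.

If $f,g$ lie in different classes, some $a_i$ has different entries at $f$ and $g$. A generic combination $a$ of the $a_i$ therefore has $c$ distinct entries. The vectors $\mathbf 1,a,\dots,a^{c-1}$ lie in $N$, and they are independent by the Vandermonde determinant. **Q.E.D**

### 3.2 All exponents, with generic resistances

For $K\subset P$, let $Z|_K$ and $W|_K$ be the projections to $\mathbb R^K$, and put
$$\lambda(K)=\dim Z|_K+\dim W|_K-|K|.$$
Let $Z_K\subset Z$ and $W_K\subset W$ be the subspaces of vectors vanishing on $K$. By (1),
$$\dim Z_K+\dim W_K-|P\setminus K|=d-\lambda(K). \tag{6}$$

**Lemma 1.** *In a reduced network, $\lambda(K)\ge\min(|K|,2)$ for every $K\subset P$.*

**Proof.** Consider the map sending a flow on $K$ to its node imbalances. Its kernel is the space of circulations supported on $K$, which equals $(W|_K)^\perp$ and lies in $Z|_K$. Thus $\lambda(K)$ is the dimension of the image of $Z|_K$.

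Let $U$ be the component of $G_c-K$ containing $E$. Let $\bar K$ consist of $K$ and the pipes of all the other components. Every attachment of $\bar K$ lies in $U$. Take two attachments $u,v$ in one component of $\bar K$. A path from $u$ to $v$ in $\bar K$, closed by a path in $U$, gives some $z\in Z$.

The pipes of $\bar K\setminus K$ avoid $U$. So on the nodes of $U$, the imbalance of $z|_K$ is $+1$ at $u$, $-1$ at $v$, and zero elsewhere. Hence $\lambda(K)\ge\sum_j(n_j-1)$, where $n_j$ counts the attachments of the $j$th component of $\bar K$. Each $n_j$ is at least two, and at least three if that component has more than one pipe. **Q.E.D**

**Theorem 2.** *Let the network be reduced and let $\alpha\ne1$. For almost all $r$, in every regime, the flows span $Z$, the head drops span $W$, and no two-term law holds.*

**Proof.** By Lemma 1, $Z$ satisfies no two-term law, so the last assertion follows from the first.

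For $K\subset P$, take the pairs $(x,y)\in Z_K\times W_K$ with $x_fy_f>0$ off $K$, and map them to $(y_f/\varphi(x_f))_{f\notin K}$. The fibre over $r$ consists of the steady states that vanish exactly on $K$. By Sard's theorem and (6), for almost all $r$ this fibre is empty or a manifold of dimension $d-\lambda(K)$. This holds for every exponent, including 1. Lemma 1 gives two consequences for almost all $r$:

(a) No regime has a dead pipe.

(b) For exponent 1, the steady states vanishing on any two given pipes form a space of dimension at most $d-2$.

*Irrational $\alpha$.* By Theorem 1 and (a), it suffices to exclude proportional pairs. Let $\Omega$ be the set of $(x,y)\in Z\times W$ with all $x_fy_f>0$. The map $(x,y)\mapsto y/x$ is a submersion on $\Omega$, because $Z_0/x$ and $W/y$ are orthogonal complements for the weights $xy$. Hence the set $\Delta\subset\Omega$ on which the resistances $y/x$ violate (b) is null. The map $(x,y)\mapsto(y/\varphi(x),Bx)$ is smooth between spaces of equal dimension, so the image $\Delta'$ of $\Delta$ is also null.

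Suppose that $x_f=\gamma x_g$ in a regime. At each $b$ in it, the $d$ independent vectors $\partial_ix$ are steady states for exponent 1 and resistances $y/x$. They all obey the same two-term law, so a $(d-1)$-dimensional space of such states vanishes on $f$ and $g$. Thus $(r,b)\in\Delta'$ for an open set of $b$. By Fubini's theorem, this occurs only for a null set of $r$.

*Rational $\alpha=p/q$.* By (a), and since there are finitely many orientations, we may assume that $x>0$. Let $J\subset\mathbb C[s_f:f\in P]$ be generated by independent linear equations of $Z$ applied to $s^q$, and independent linear equations of $W$ applied to $rs^p$. By (1), these are $|P|-d$ homogeneous polynomials. Let $M$ be the affine scheme they define, and let $M_K$ be the locally closed subscheme where exactly the coordinates in $K$ vanish.

The complex pairs $(s,y)$ that are nonzero off $K$ and satisfy $s^q\in Z_K$, $y\in W_K$ form an unramified cover of an open subset of the complexification of $Z_K\times W_K$. The scheme $M_K$ is the fibre over $r$ of the map $(y_f/s_f^p)_{f\notin K}$. By generic smoothness [13, III.10.7] and (6), it is empty or smooth of dimension $d-\lambda(K)$, for $r$ outside a proper algebraic set.

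It follows that $M$ is a complete intersection of dimension $d$. At a point of $M_K$ with $|K|\le1$, its tangent space has dimension at most $d-\lambda(K)+|K|\le d$, so $M$ is smooth there. The remaining points form a set of dimension at most $d-2$. A complete intersection that is regular in codimension one is normal [13, II.8.23]. Since $M$ is a cone, it is connected. A connected normal scheme is integral, so $J$ is prime.

The points $s=x(b)^{1/q}$ lie in $M$, and $s\mapsto Bs^q$ maps them onto an open subset of $\mathbb R^d$. They are therefore Zariski dense in $M$, and every polynomial vanishing on them belongs to $J$.

Now suppose that $w\cdot x(b)\equiv0$. Then $w\cdot s^q\in J$. By homogeneity, there is $w'\equiv w\pmod{Z^\perp}$ such that $w'\cdot s^q$ lies in the ideal generated by the equations of $W$ alone. Hence
$$\sum_f w'_f\,(\eta_f/r_f)^{1/\alpha}=0\quad\text{for all positive }\eta\in W.$$
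Such $\eta$ form a nonempty open subset of $W$. A reduced network has no parallel pipes, so the cuts around the two ends of a pipe $f$ give two vectors of $W$ whose supports meet only in $f$. Differentiating along both gives $w'_f=0$, since $\alpha\ne1$. Thus $w\in Z^\perp$, and the flows span $Z$.

In the same way, $w\cdot y(b)\equiv0$ gives $w'\equiv w\pmod{W^\perp}$ with $\sum_fw'_fr_f\xi_f^\alpha=0$ for all positive $\xi\in Z$. We need two vectors of $Z$ whose supports meet only in $f$. Merge all terminals into one node, so that $Z$ is the circulation space of the merged graph. A cut $K$ of this graph has $\lambda(K)\le|K|-1$, so $|K|\ge3$ by Lemma 1. Menger's theorem gives two cycles sharing only the pipe $f$. If $f$ has become a self-loop, use it twice. Again $w'=0$. **Q.E.D**

### 3.3 The rank of the data matrix

Any network can be reduced by repeating the following step. If some nonempty $K$ has one attachment, delete it along with its other nodes. Otherwise, take a set $K$ with $|K|\ge2$ and two attachments, and replace it by one pipe. In the second case $K$ is connected, since each of its components contains both attachments. Let $G^*$ be the final network, and let $\ell^*$ be its number of independent loops.

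**Theorem 3.** *For $\alpha=1$, the flows in every regime span a space of dimension $k-1$. For $\alpha\ne1$ and almost all $r$, they span a space of dimension*
$$k-1+\ell^*.$$
*In the latter case there is no hidden law if and only if every loop is joined to the terminals by three node-disjoint paths, where paths of length zero are allowed.*

**Proof.** For $\alpha=1$, the map $b\mapsto x(b)$ is linear and injective.

Let $\alpha\ne1$. A deleted set carries no flow. A replaced set $K$ carries $t\xi$, where $\xi$ is its unit steady flow and $t$ is the flow in the new pipe. The new resistance is the head drop produced by $\xi$, as in [5]. Neither step changes the dimension of the span. The new resistance is homogeneous of degree one in $r|_K$, so null sets of new resistances have null preimages, by Fubini's theorem along rays. Theorem 2 for $G^*$ gives the formula.

Suppose that every loop has three such paths. A path from a loop in $K$ to a terminal meets an attachment of $K$, so a set with at most two attachments contains no loop. Each step therefore deletes a hanging tree or shortens a path whose inner nodes are non-terminals of degree two. Both operations preserve the condition and the number of independent loops. Thus $k-1+\ell^*=\dim Z$.

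Otherwise, by Menger's theorem, a set $S$ of at most two nodes meets every path from some loop $C$ to the terminals. Let $K$ consist of $C$ and all pipes with an end in a component of $G-S$ that meets $C$. Its attachments lie in $S$, so its flows are multiples of one steady state of $K$. The circulation around $C$ is not such a multiple, since the head cannot fall all the way around a loop. Hence the span is smaller than $Z$. **Q.E.D**

**Remark 1.** Draw $n_s\ge e$ injections independently from a density on a regime. A nonzero analytic function vanishes only on a null set, so each sample almost surely enlarges the span until it is complete. Theorem 3 thus gives the rank of the $e\times n_s$ data matrix $\mathbf X$. The same argument applies to the columns of $\varphi(\mathbf X)$.

## 4. Network Reconstruction

In this section $G_c$ is simple and 3-connected. Then $k\ge3$ and $G$ is 2-connected. We use Whitney's theorem that such a graph is determined, among graphs without isolated nodes, by the edge sets of its cycles [14].

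### 4.1 Meters on all edges

We allow the meter on each edge $f$ an unknown gain $g_f>0$. The data do not indicate which edges are terminal edges.

**Algorithm 1.** *Input:* the data matrix $\mathbf X$ and the exponent $\alpha$.

1. Put a basis of the left null space of $\mathbf X$ in reduced echelon form. Realize its support as an f-cutset matrix, as in [1, 2].
2. For each fundamental cycle, find the vector in the column space of $\mathbf X$ supported on it. Read the relative gains and directions from its entries.
3. Divide each row of $\mathbf X$ by its gain, apply $\varphi$ entrywise, and compute the left null space $L$.
4. Declare the edges on which $L$ vanishes to be the terminal edges. Read the relative resistances from the vectors of $L$ supported on fundamental loops.

**Theorem 4.** *Let $\alpha\ne1$, and sample as in Remark 1. For almost all $r$, Algorithm 1 almost surely recovers $G_c$ and its environment node. It recovers the directions up to reversal of all edges, and the gains and the resistances each up to a common factor.*

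**Proof.** Form $G^+$ by turning each terminal edge into a pipe that ends at a new terminal of degree one. The old terminals become ordinary nodes. The pipes of $G^+$ are the edges of $G_c$, and the new resistances do not affect the flows.

We check that $G^+$ is reduced. Let a nonempty $K$ have at most two attachments, so that it contains $j\le2<k$ terminal edges. In $G_c$, the number of nodes shared by $K$ and its complement is at most the number of attachments. If there is one attachment, or if $j=2$, then at most one node is shared, which contradicts 2-connectivity. If $j\le1$ and $|K|\ge2$, both sides have at least two edges and share at most two nodes. This is impossible in a simple 3-connected graph.

By Theorem 2 for $G^+$, the column space of $\mathbf X$ is $g$ times the circulation space of $G_c$. Scaling does not change supports, so Step 1 returns $G_c$ by Whitney's theorem. The vector supported on a cycle has entries proportional to $\pm g_f$, with signs given by the directions. The fundamental cycles of a 2-connected graph cover its edges and are linked by shared edges. Hence Step 2 is correct.

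By the assertion on head drops in Theorem 2, $L=\{rz:z\in Z_0\}$, with zeros on the terminal edges. Every pipe lies on a loop, so $L$ vanishes exactly on the terminal edges, whose common node is $E$. The argument for Step 2, applied to $G$, then gives $r$. **Q.E.D**

### 4.2 A meter on one pipe

Theorem 1 allows arbitrary resistances, so it can be applied to two competing networks at once.

**Theorem 5.** *Let $\alpha$ be irrational, and take a regime of $G$ with no two-term law, as is the case for almost all $r$. Let $G'$ be any network with the same terminals and exponent, at most $|P|$ pipes, and arbitrary resistances $r'$. Suppose that, for an open set of injections in the regime, one pipe flow of $G'$ is a nonzero constant multiple of one pipe flow of $G$. Then $G'$ is isomorphic to $G$, fixing the terminals, and $r'$ is a multiple of $r$.*

**Proof.** Shrink the open set to a regime of both networks, and direct all pipes along the flow. Mark the system of $G'$ with primes. By (3), $\dim V'+\dim Y'=c'+d$. The pair $(x,x')$ is itself a system, with spaces
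$$\{(z,z')\in Z\times Z':Bz=B'z'\}\qquad\text{and}\qquad W\times W'.$$
Let $K\ne\emptyset$ be the set of pipes of $G$ whose flow is proportional to a pipe flow of $G'$. The joint system has $|P|+c'-|K|$ classes.

The span of $(x,x')$ lies in $\{(z,z')\in Z\times V':Bz=B'z'\}$, which has dimension $\dim Z+\dim V'-d$. It also obeys one two-term law for each $f\in K$. Restriction to $Z_0\times\{0\}$ shows that these laws have rank at least $\dim Z_0|_K$ on that space. Likewise, the span of $(y,y')$ has codimension at least $\dim W|_K$ in $W\times Y'$. Equations (1) and (3) now give
$$\dim Z_0|_K+\dim W|_K\le|K|.$$
The circulations supported on $K$ lie in $Z_0|_K$ and have dimension $|K|-\dim W|_K$. They therefore form all of $Z_0|_K$, and every loop that meets $K$ lies in $K$. Since $G$ is 2-connected, $K=P$.

It follows that $G'$ has exactly $|P|$ pipes and no two-term law, and that $x'=\gamma x$ after relabelling, for a positive vector $\gamma$. By Theorem 1, the circulation spaces of the two conservation graphs differ by the scaling $\gamma$, extended by 1 on the terminal edges.

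Circulations of minimal support have constant modulus on a cycle. Hence $\gamma$ is constant on each cycle of $G_c$, and so $\gamma=\mathbf 1$. Whitney's theorem gives the isomorphism. Finally, multiplication by $r'/r$ preserves $W$, and hence $Z_0$. It is therefore constant on each loop, and so on all of $G$. **Q.E.D**

**Corollary 1.** *For networks with at most $n$ pipes, Theorem 5 and the description of the linear laws in Theorem 1 hold for all exponents outside a finite set of rationals depending only on $n$.*

**Proof.** In view of (5), both statements need only (3), for finitely many triples $(Z,W,B)$. Fix one. For each $\alpha$ and each positive $(x,y)\in Z\times W$, the implicit function theorem gives a unique local system through $(x,y)$. It satisfies $\partial_ix=a_ix$ and $\partial_iy=\alpha a_iy$, where by (4) $a_i$ is a rational function of $(x,y)$ with nonvanishing denominator.

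All Taylor coefficients of $w\cdot x(b)+w'\cdot y(b)$ are therefore rational in $(\alpha,x,y,w,w')$. By Hilbert's basis theorem, their common vanishing is a semialgebraic condition. The three numbers $\dim\operatorname{span}x$, $\dim\operatorname{span}y$ and $c$ are definable from this condition. By the Tarski–Seidenberg theorem, the exponents for which (3) fails somewhere form a finite union of points and intervals. This set contains no irrational number, so it is finite. **Q.E.D**

## 5. Illustrative Example

Take three terminals and two further nodes, each joined to all three terminals. Then $G_c=K_{3,3}$ and $\dim Z=4$. By Theorem 3, the data have rank 2 for $\alpha=1$. They have rank 4 for any other exponent and almost all resistances.

Now let $\alpha=2$. At the first node, let $x_1,x_2$ enter from terminals 1 and 2, and let $x_3=x_1+x_2$ leave to terminal 3, with resistances $(1,1,2)$. At the second node use $x_1',x_2',x_3'$ with resistances $(3,2,3)$. If the terminal heads are $h_1,h_2,0$ and all flows are positive, then
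$$h_1=x_1^2+2x_3^2=3x_1'^2+3x_3'^2,\qquad h_2=x_2^2+2x_3^2=2x_2'^2+3x_3'^2.$$
Put $u=\sqrt{2h_1-h_2}$, $v=\sqrt{2h_2-h_1}$ and $w=\sqrt{h_2-h_1/3}$. Near $h_1=h_2=1$, the steady state is
$$x=\tfrac13(2u-v,\ 2v-u,\ u+v),\qquad x'=\tfrac15(2u-w,\ 3w-u,\ u+2w).$$
The point $(u,v,w)$ ranges over an open part of the cone $9w^2=u^2+5v^2$. So the data have rank 3, and no two flows are proportional. There is nevertheless a hidden law,
$$2x_1+x_2=3x_1'+x_2'.$$
Thus Theorem 1 fails at $\alpha=2$, and Theorem 2 fails for these particular resistances.

## 6. Time Complexity and Noisy Measurements

Algorithm 1 uses $O(e^2n_s)$ arithmetic operations, $en_s$ evaluations of $\varphi$, and one graph realization, which takes almost linear time [15]. Theorem 5 is a uniqueness statement and does not supply an efficient algorithm.

All the results concern exact data, and the directions revealed by nonlinearity can be weak. With three terminals, suppose that the ratio of the injections varies in an interval of length $\varepsilon$ about a point of a regime. Homogeneity and Taylor expansion show that the $j$th singular value of $\mathbf X$ is $O(\varepsilon^{j-1})$ relative to the first. Reconstruction from few terminals and a narrow operating range therefore needs high precision. We make no claim about sample complexity under noise.

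## 7. Conclusions

Whether flow data reveal only the node balances depends on the law of the pipes. Under Ohm's law this happens only in trees. Under any other power law, with generic resistances, it happens exactly when every loop has three disjoint paths to the terminals. The null-space method of [1, 2] then applies to looped networks of any size.

For irrational exponents, two-term laws explain every exception, whatever the resistances. For the quadratic law there are further exceptions. Their classification, and the validity of Theorem 5 for that law with generic resistances, remain open.
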